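\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,natbib}
\newtheorem{theorem}{Theorem}
\newtheorem{prop}{Proposition}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newtheorem{assumption}{Assumption}
\newtheorem{example}{Example}
\newcommand{\E}{\mathbb{E}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\N}{\mathcal{N}}
\newcommand{\B}{\mathcal{B}}
\newcommand{\cP}{\mathcal{P}}
\newcommand{\G}{\mathrm{G}}
\newcommand{\TV}{\mathrm{TV}}
\newcommand{\Toff}{T_{\mathrm{off}}}
\newcommand{\lo}{\mathrm{lo}}
\newcommand{\hi}{\mathrm{hi}}

\title{When the Gaussian Simulator Is Right:\\ Universality of Average Reward in Bandits}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Bandit algorithms are often evaluated in simulators with Gaussian rewards, although real rewards are rarely Gaussian. The available bound on the resulting bias is the algorithm's regret per round. In the worst case this is at least of order $T^{-1/2}$, the width of a confidence interval. We show that the bias is much smaller when the simulator matches the mean and variance of every arm. For monotone index policies, a regret guarantee alone forces this. If such a policy pulls each arm with gap $\Delta$ at most $L/\Delta^2$ times in expectation, then its average reward under sub-Gaussian noise is within $O(K^2L\log^4T/T)$ of its simulated value, uniformly over all gaps. The order $L/T$ is optimal. Matching the sub-Gaussian variance proxy instead can leave a bias of order $T^{-1/2}$. For Thompson sampling with any fixed number of arms, clipped or not, we prove that the bias is $o(T^{-1/2})$ uniformly over gaps. This holds whenever the variance proxy is less than twice the variance the algorithm assumes, and the factor two is sharp. The proof also gives the diffusion limit of Thompson sampling with a fixed prior and no warm start.
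\end{abstract}

\section{Introduction}

The expected reward of a learning algorithm rarely has a formula, so it is computed by simulation. \citet{bsi} turn this practice into an inference method, Bandit Simulation for Inference (BSI). They fit a simulator to logged data, run the algorithm in it, and carry the error of the fitted parameters into a confidence interval. When the reward distributions are unknown, their simulator is Gaussian. No amount of logged data corrects that choice, which leaves a basic question:
\begin{center}
\emph{How far is an algorithm's expected reward in a Gaussian simulator from its expected reward in the real environment?}
\end{center}

\subsection{Motivating Problem}

An environment $P=(P_a)_{a\le K}$ has $K$ arms with means $\mu_a$ and variances $\sigma_a^2$. We write $\mu^*=\max_a\mu_a$ and $\Delta_a=\mu^*-\mu_a$. Each arm carries an independent stack of i.i.d.\ rewards, read in order, and $S_a(n)$ is the sum of the first $n$. A policy $\pi$ selects arms $A_1,\dots,A_T$ and earns rewards $R_1,\dots,R_T$. Let $N_a(t)$ count the pulls of arm $a$ in the first $t$ rounds, and let $N_a=N_a(T)$. The value of $\pi$ is
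\begin{equation}\label{eq:value}
\theta_T^*\triangleq\E_{P,\pi}\Big[\frac1T\sum_{t=1}^TR_t\Big]=\mu^*-\frac1T\sum_a\Delta_a\E_{P,\pi}[N_a].
\end{equation}

\citet[Section 4]{bsi} bound the bias of a Gaussian simulator by $2/T$ times the largest regret of $\pi$ over environments with the same means and variance proxies. For gaps of order $T^{-1/2}$, that bound is of order $T^{-1/2}$. For policies with a fixed floor on the action probabilities, which include those in their experiments, it does not tend to zero. They omit this term in their experiments and observe good coverage.

A central limit theorem does not settle the matter. The first decisions of a bandit rest on a handful of rewards, whose sums are far from Gaussian. Those decisions determine which data are collected later, so an early discrepancy may persist.

\subsection{General Objective}

Let $P^\G$ be the environment with arms $\N(\mu_a,\sigma_a^2)$, and let $\theta_T^\G$ be the value of the same policy in $P^\G$. Note that $P^\G$ matches \emph{variances}. The theory of \citet{bsi} matches variance proxies, where the proxy of an arm is the least $s^2$ with $\E e^{y(R-\mu_a)}\le e^{s^2y^2/2}$ for all real $y$. Define
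\[
\cP(v,\tau)\triangleq\{P:\text{every arm has mean in }[0,1],\text{ variance at least }v,\text{ and proxy at most }\tau^2\},
\]
with $v>0$. This class contains $P^\G$ whenever it contains $P$. We want to bound $|\theta_T^*-\theta_T^\G|$ uniformly over $\cP(v,\tau)$. Gaps may therefore have any size, rewards may be discrete, and the policy is used unmodified.

\subsection{Contributions}

\begin{enumerate}
\item \textbf{Low regret implies universality.} For monotone index policies, the bias is at most the \emph{square} of the guaranteed worst-case regret per round, up to factors of $K$ and $\log T$ (Theorem~\ref{thm:index}). For UCB and MOSS, real and simulated \emph{total} rewards differ by a polylogarithmic amount.
\item \textbf{The optimal rate and the right variance.} The rate cannot be improved beyond logarithms. Matching variance proxies can leave a bias of order $T^{-1/2}$ (Proposition~\ref{prop:sharp}).
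\item \textbf{Thompson sampling, with a sharp threshold.} The bias of Gaussian Thompson sampling is uniformly $o(T^{-1/2})$ if the proxies are below twice the working variance (Theorem~\ref{thm:ts}). This fails above that threshold (Proposition~\ref{prop:two}).
\end{enumerate}

\section{Related Work}

\textbf{Diffusion limits.} \citet{kw}, \citet{fg21} and \citet{kz} prove weak limit theorems for bandits with gaps of order $T^{-1/2}$. Their limits depend on the rewards only through two moments. \citet{adu} obtains a similar reduction for optimal policies. Such limits identify the regret up to $o(\sqrt T)$ in one scaling regime, whereas Theorem~\ref{thm:index} has polylogarithmic error at all gaps. To our knowledge, the existing local-gap limits for $K$-armed Thompson sampling regularize the start of the run, through a prior that changes with $T$ or a warm start. Theorem~\ref{thm:ts} needs neither.

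\textbf{Precise analyses of particular algorithms.} \citet{hkz} find the leading term of the regret of UCB. For a fixed instance, \citet{han} describes the pull proportions of tied optimal arms under Thompson sampling by the unique invariant law of a stochastic differential equation. That work uses H\"ormander's condition and a support theorem, and Lemma~\ref{lem:doeblin} follows the same plan. We add gaps that vary with $T$, clipping, and control of expected regret at the scale $\sqrt T$.

\textbf{Misspecified models.} \citet{liu} give regret upper bounds for Gaussian agents in Bernoulli bandits. \citet{fg25} show that underestimating the noise can cause polynomial regret, and Proposition~\ref{prop:two} uses that mechanism. \citet{szb} prove universality with respect to the distribution of candidate features in high-dimensional bandits, which is a different question.

\textbf{Tools.} We use the classical description of index policies by running minima \citep{weber}, the strong approximation of \citet{kmt} in the form due to \citet{sak}, and an odds inequality of \citet{ag}.

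\section{Gaussian Simulation for Index Policies}

\subsection{Universality from a Regret Guarantee}

\begin{assumption}[Monotone index]\label{as:index}
After $n\ge0$ pulls, arm $a$ has index $I_a(n)=g_{a,n}(S_a(n))\in[-\infty,\infty]$, where $g_{a,n}$ is nondecreasing. Each round, the policy pulls the arm with the largest index, and ties go to the smallest label. The functions $g_{a,n}$ may depend on $T$ and on randomness independent of the rewards.
\end{assumption}

\begin{assumption}[Gap-dependent regret]\label{as:regret}
For some $L\ge1$, we have $\Delta_a^2\,\E[N_a]\le L$ for every arm of every environment with means in $[0,2]$ and variance proxies at most $1$.
\end{assumption}

The indices need not be continuous, optimistic, or related from one $n$ to the next. The pull counts need not concentrate.

\begin{theorem}[Universality: Index Policies]\label{thm:index}
Let $v>0$ and $\tau<1$. There is a constant $C=C(v,\tau)$ such that, under Assumptions~\ref{as:index} and~\ref{as:regret}, for all $K,T\ge2$,
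\[
\sup_{P\in\cP(v,\tau)}\big|\theta_T^*-\theta_T^\G\big|\le b_T\triangleq\frac{C\,K^2L\log^4T}{T}.
\]
\end{theorem}

Assumption~\ref{as:regret} bounds the regret per round by $\sqrt{KL/T}$. Theorem~\ref{thm:index} replaces this quantity by essentially its square.

\begin{example}[UCB and MOSS]
UCB with index $S_a(n)/n+\sqrt{4\log T/n}$ satisfies both assumptions with $L=O(\log T)$. MOSS satisfies them with $L=O(K+\log T)$. These bounds follow from the standard analyses \citep[Chapters 7 and 9]{ls}. For fixed $K$, real and simulated total rewards thus differ by $O(\log^5T)$, although the regrets themselves can be of order $\sqrt T$.
\end{example}

The proof (Appendix~\ref{app:index}) rests on one observation. After $k$ pulls, an arm within about $k^{-1/2}$ of the best could still be the best, so a policy with low regret cannot keep it waiting long. It follows that forcing the first $k$ pulls of any arm displaces only about $Lk$ pulls in the whole run. The non-Gaussian features of those $k$ rewards have relative size about $k^{-1/2}$, and the gaps they affect are also about $k^{-1/2}$. Each dyadic scale $k$ therefore changes the regret by about $L$.

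\subsection{Sharpness and the Choice of Variance}

\begin{prop}[Lower Bounds]\label{prop:sharp}
Let $K=2$ and let $T$ be large. For each integer $1\le m\le T/4$ there is a policy $\pi^m$ that satisfies Assumptions~\ref{as:index} and~\ref{as:regret} with $L=O(\log T+T/m)$ and has the following properties.
\begin{itemize}
\item[(a)] Some $P\in\cP(1/4,1/2)$ has $|\theta_T^*-\theta_T^\G|\ge c/m$, for an absolute constant $c>0$.
\item[(b)] Let $m=\lfloor T/4\rfloor$ and $(\mu_1,\mu_2)=(m^{-1/2},0)$. Give both arms a fixed noise law with variance $\sigma^2>0$ and proxy $s^2\in(\sigma^2,1]$. If $\theta_T^{\mathrm{proxy}}$ is the value under $\N(0,s^2)$ noise, then
\[
\sqrt T\,(\theta_T^*-\theta_T^{\mathrm{proxy}})\to\Phi\big(-1/(\sqrt2s)\big)-\Phi\big(-1/(\sqrt2\sigma)\big)>0.
\]
\end{itemize}
\end{prop}

For $m\le T/\log T$, part (a) gives a bias of order $L/T$. Part (b) shows that the two parameters have separate roles. The proxy decides whether the policy has low regret, while the variance decides which simulator is accurate. See Appendix~\ref{app:sharp} for the proof.

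\subsection{Extension to Confidence Intervals}

Let $f_T(\lambda)$ be the value of the policy in the Gaussian environment with parameter $\lambda=(\mu_a,\sigma_a^2)_{a\le K}$, which ranges over $\Lambda=([0,1]\times[v,\tau^2])^K$.

\begin{corollary}[Nonparametric Intervals]\label{cor:ci}
In the setting of Theorem~\ref{thm:index}, let $P\in\cP(v,\tau)$. Suppose that a random set $\widehat\Lambda\subseteq\Lambda$ contains the means and variances of $P$ with probability at least $1-\alpha$. Then
\[
\PP\Big(\theta_T^*\in\big[\inf\nolimits_{\widehat\Lambda}f_T-b_T,\ \sup\nolimits_{\widehat\Lambda}f_T+b_T\big]\Big)\ge1-\alpha.
\]
The interval has length at most $CK\sqrt{L\log T}\,\mathrm{diam}_{\ell_1}(\widehat\Lambda)+2b_T$.
\end{corollary}

Suppose that $\widehat\Lambda$ has diameter $\widetilde O(\Toff^{-1/2})$, as it does when a log of length $\Toff$ samples every arm at a positive rate. For UCB with fixed $K$, the length is then $\widetilde O(\Toff^{-1/2}+T^{-1})$. The regret correction gives $\widetilde O(\Toff^{-1/2}+T^{-1/2})$ in the worst case. Additional logged data thus remain useful until $\Toff$ is nearly $T^2$. The proof is in Appendix~\ref{app:ci}.

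\section{Gaussian Simulation for Thompson Sampling}

Thompson sampling redraws every arm's score in every round, so Assumption~\ref{as:index} does not cover it. We take a fixed $\N(m_0,1/\kappa)$ prior and working noise variance $1$. An arm with $n$ pulls has posterior draw
\[
\tilde\mu_a=\frac{S_a(n)+\kappa m_0}{n+\kappa}+\frac{Z_a}{\sqrt{n+\kappa}},\qquad Z_a\sim\N(0,1)\text{ independent}.
\]
Let $p_{a,t}$ be the probability, given the history before round $t$, that $\tilde\mu_a$ is the largest draw. Arm $a$ is selected with probability $\pi_{a,t}=\psi_a(p_t)$, where
\[
\psi_a(p)=\epsilon+(1-K\epsilon)\frac{(p_a-\epsilon)_+}{\sum_b(p_b-\epsilon)_+},\qquad 0\le\epsilon<1/K.
\]
The case $\epsilon=0$ is ordinary Thompson sampling. The case $\epsilon=0.01$ is the clipped version in the experiments of \citet{bsi}.

\begin{theorem}[Universality: Thompson Sampling]\label{thm:ts}
Fix $K,m_0,\kappa,\epsilon$, and let $v>0$ and $\tau^2<2$. Then
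\[
\lim_{T\to\infty}\ \sqrt T\sup_{P\in\cP(v,\tau)}\big|\theta_T^*-\theta_T^\G\big|=0.
\]
\end{theorem}

Consider an asymptotically valid interval for $\theta_T^\G$, with $T\to\infty$ and $\Toff=O(T)$. By Theorem~\ref{thm:ts}, it is valid for $\theta_T^*$ once widened by $\eta/\sqrt{\Toff}$, for any fixed $\eta>0$. This includes a single deployment with $\Toff=T$. The theorem also applies when clipping makes the regret linear.

The proof (Appendix~\ref{app:ts}) identifies the limit of the whole trajectory. Suppose $\sqrt T\Delta_a\to\delta_a\in[0,\infty]$ and $\sigma_a\to\bar\sigma_a$. Let $\B=\{a:\delta_a<\infty\}$. For $a\in\B$ and $r\in[0,1]$, set
\[
U_a^T(r)=\frac{N_a(\lfloor rT\rfloor)}T,\qquad X_a^T(r)=\frac1{\sqrt T}\sum_{t\le rT}\mathbf 1\{A_t=a\}(R_t-\mu^*).
\]
Let $q_a(u,x)$ be the probability that $a$ maximizes $x_b/u_b+Z_b/\sqrt{u_b}$ over $b\in\B$, with $q_a=0$ off $\B$. Put $\Pi_a=\psi_a(q)$. We show that $(U^T,X^T)$ converges weakly to a solution of
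\begin{equation}\label{eq:sde}
dU_a=\Pi_a(U,X)\,dr,\qquad dX_a=-\delta_a\Pi_a(U,X)\,dr+\bar\sigma_a\sqrt{\Pi_a(U,X)}\,dB_a,\qquad a\in\B.
\end{equation}
The coefficients are singular at the starting point $(0,0)$. Call a continuous process started there \emph{admissible} if it solves \eqref{eq:sde} on $(0,1]$ and the laws of $(U(r)/r,X(r)/\sqrt r)$, $0<r\le1$, are tight in $(0,\infty)^\B\times\mathbb R^\B$. The main step is that there is only one admissible law. This is why the early, non-Gaussian rewards are forgotten.

\begin{prop}[The Factor Two Is Sharp]\label{prop:two}
Let $K=2$, $\epsilon=0$ and $\tau^2>2$. There is a fixed $P\in\cP(1,\tau)$ for which $\sqrt T\,|\theta_T^*-\theta_T^\G|\to\infty$.
\end{prop}

The proof is in Appendix~\ref{app:two}.

\section{Discussion}

For the two families studied here, two moments per arm determine the average reward more accurately than a log of comparable length can estimate it. The theorems apply to each policy separately, so they also cover contrasts between policies. They support fitting a Gaussian simulator with the variance, the choice that \citet{bsi} treat as a heuristic.

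Several questions remain open. We have no rate in Theorem~\ref{thm:ts}, and we do not treat $\tau^2=2$. We do not claim that the factors $K^2$ and $\log^4T$ in Theorem~\ref{thm:index} are optimal. Neither theorem covers $\epsilon$-greedy or indices that depend on the current round. Finally, our results concern the bias of the simulator. They do not justify the delta-method interval of BSI when $T$ grows with $\Toff$, which is why Corollary~\ref{cor:ci} uses a projection.

\appendix
\section{Theory Results}

\subsection{Proof of Theorem~\ref{thm:index}: Index Policies}\label{app:index}

Constants in this section depend only on $v$ and $\tau$. Since $|\theta_T^*-\theta_T^\G|\le1$, we may assume that $T$ exceeds any such constant.

Fix an arm $b$ and an integer $k\ge1$. Let $N=(N_a)_a$. Let $N^k$ be the count vector obtained, with the same stacks, when $I_b(0),\dots,I_b(k-1)$ are replaced by $+\infty$. Let $W$ be the number of rounds $t\le T$ of the \emph{original} run in which $A_t\ne b$ and $N_b(t-1)<k$.

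\begin{lemma}[Monotonicity and Forcing]\label{lem:mono}
For any fixed index sequences:
\begin{itemize}
\item[(a)] Raising indices of arm $b$ cannot decrease $N_b$ and cannot increase $N_a$ for $a\ne b$.
\item[(b)] $\|N^k-N\|_1=2(N_b^k-N_b)\le2W$.
\end{itemize}
\end{lemma}

\begin{proof}
Order the keys $(I_a(n),-a)$ lexicographically, so that different arms never tie. Let $M_a(n)$ be the least key of arm $a$ at counts $0,\dots,n$. Write $(a,n)$ for the pull of arm $a$ made at count $n$.

Suppose $M_a(n)>M_{a'}(n')$ with $a\neq a'$. While arm $a$ has count at most $n$, arm $a'$ cannot pass the count at which it attains $M_{a'}(n')$. So $(a',n')$ cannot occur before $(a,n)$. Counting the pulls that precede $(a,n)$ gives
\begin{equation}\label{eq:water}
N_a>n\iff n+H_a(M_a(n))<T,\qquad H_a(x)\triangleq\sum_{a'\ne a}\#\{n'\ge0:M_{a'}(n')>x\}.
\end{equation}
This proves (a). The equality in (b) follows because both count vectors sum to $T$.

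If $N_b<k$, then $W=T-N_b$ and the inequality is immediate. Otherwise $W=H_b(M_b(k-1))$. Let $M_b^k$ be the running minimum after forcing. Since $M_b(n)\ge\min\{M_b(k-1),M_b^k(n)\}$ and $H_b$ is nonincreasing,
\[
H_b(M_b(n))\le W+H_b(M_b^k(n))\le W+H_b(M_b^k(n+W)).
\]
By \eqref{eq:water}, $N_b^k>n+W$ therefore implies $N_b>n$. Take $n=N_b$.
\end{proof}

\begin{lemma}[Forcing Displaces Few Pulls]\label{lem:force}
For all $P\in\cP(v,\tau)$, $b$ and $k$, we have $\E\|N^k-N\|_1\le CKLk\log T$.
\end{lemma}

\begin{proof}
\textbf{A tilted environment.} Let $\varphi$ be the cumulant generating function of the centered reward of arm $b$. Then $0\le\varphi(y)\le\tau^2y^2/2$, and $|\varphi'''|\le C$ on $[-1,1]$. As $v\le\varphi''(0)\le\tau^2<1$, there is $y_0=y_0(v,\tau)>0$ with $v/2\le\varphi''\le1$ on $[-2y_0,2y_0]$.

Tilt arm $b$ exponentially by $y=(k\log T)^{-1/2}$, which is small for large $T$. Its mean increases by $\varphi'(y)\in[2\delta,y]$, where $\delta=vy/4$. Its centered cumulant generating function becomes $s\mapsto\varphi(y+s)-\varphi(y)-s\varphi'(y)$. For $|s|\le y_0$ this is at most $s^2/2$, because $\varphi''\le1$. For $|s|>y_0$ it is at most $\tau^2(|s|+y)^2/2+|s|y\le s^2/2$. So Assumption~\ref{as:regret} applies to the tilted environment.

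Let $\mu'=\max_{a\ne b}\mu_a$.

\textbf{Case 1: $\mu_b\ge\mu'-\delta$.} After tilting, every other arm has gap at least $\delta$. Hence $\E_{\mathrm{tilt}}W\le\E_{\mathrm{tilt}}[T-N_b]\le KL/\delta^2$. The variable $W$ depends on the stack of arm $b$ only through its first $k-1$ rewards. Let $\bar S$ be their centered sum. The likelihood ratio of the original to the tilted law of these rewards is $\exp\{-y\bar S+(k-1)\varphi(y)\}$. It is at most $e^2$ unless $\bar S<-\sqrt{2k\log T}$, an event of probability at most $1/T$. By Lemma~\ref{lem:mono}(b),
\[
\E[N_b^k-N_b]\le\E W\le e^2KL/\delta^2+1.
\]

\textbf{Case 2: $\mu_b<\mu'-\delta$.} Add a constant to the rewards of arm $b$ so that its mean is $\mu'-\delta$. By Assumption~\ref{as:index} and Lemma~\ref{lem:mono}(a), this cannot decrease $N_b^k$. In the new environment arm $b$ has gap $\delta$, and Case 1 applies. Thus, in the original environment,
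\[
\E[N_b^k-N_b]\le\E N_b^k\le L/\delta^2+e^2KL/\delta^2+1.
\]
In both cases the claim follows from $\delta^{-2}=16k\log T/v^2$.
\end{proof}

\begin{lemma}[Gaussian Shifts]\label{lem:shift}
Let $G=(G(n))_{n\le T}$ be a random walk with $\N(\mu,\sigma^2)$ steps. Let $r$ be a deterministic path with $r(0)=0$, and put $\|r\|^2=\sigma^{-2}\sum_{n\le T}(r(n)-r(n-1))^2$. If $\|r\|\sqrt{\log T}\le1/10$ and $|F|\le T$, then
\[
|\E F(G+r)-\E F(G)|\le4\|r\|\sqrt{\log T}\;\E|F(G)|+4T^{-3}.
\]
The function $F$ may also depend on variables independent of $G$.
\end{lemma}

\begin{proof}
The likelihood ratio is $\mathcal L=\exp(\|r\|Z-\|r\|^2/2)$, where $Z$ is a standard normal function of $G$. On $\{|Z|\le3\sqrt{\log T}\}$ we have $|\mathcal L-1|\le4\|r\|\sqrt{\log T}$. The complement has probability at most $2T^{-4}$ under each of the two laws.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:index}]
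Replace the arms of $P$ by those of $P^\G$ one at a time. All intermediate environments lie in $\cP(v,\tau)$ and have the same gaps. Consider the step that replaces arm $b$. Write $N(s)$ and $N^k(s)$ for the counts when arm $b$ has partial sums $s$. Let $S$ be its real partial sums and $G$ its Gaussian ones. By \eqref{eq:value}, it suffices to prove
\begin{equation}\label{eq:goal}
\sum_a\Delta_a\,|\E N_a(S)-\E N_a(G)|\le CKL\log^4T.
\end{equation}

\textbf{Coupling.} We use the following theorem of \citet{sak}. Let $\xi_1,\dots,\xi_T$ be independent and centered, with $\lambda\E|\xi_i|^3e^{\lambda|\xi_i|}\le\E\xi_i^2$ for some $\lambda>0$. They can be coupled with independent centered Gaussians $\xi_i'$ of the same variances so that, for an absolute constant $c>0$,
\[
\E\exp\Big(c\lambda\max_{n\le T}\Big|\sum_{i\le n}(\xi_i-\xi_i')\Big|\Big)\le1+\lambda\Big(\sum_{i\le T}\E\xi_i^2\Big)^{1/2}.
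\]
The condition holds on $\cP(v,\tau)$ with $\lambda$ depending only on $v$. So we may take $\max_{n\le T}|S(n)-G(n)|\le h\triangleq C\log T$ with probability at least $1-T^{-3}$, independently of the other arms and of the policy's randomness.

\textbf{Ramps.} Let $k_0=\lceil100h^2\log T/v\rceil=O(\log^3T)$ and $k_j=2^jk_0$. Let $J=O(\log T)$ be the first index with $k_J\ge T$. For large $T$ we have $J\ge1$. Define
\[
r_j(n)=h\min\{n/k_j,1\}\quad(j<J),\qquad r_J=0.
\]
Then $\|r_j\|\le h/\sqrt{vk_j}$, so Lemma~\ref{lem:shift} applies to every $\pm r_j$. Put $D_a(k)=\E|N_a^k(G)-N_a(G)|$.

\textbf{The first $k_0$ pulls.} The vector $N^{k_0}(s)$ depends only on $s(n)$ for $n\ge k_0$, where $r_0(n)=h$. On the coupling event, Lemma~\ref{lem:mono}(a) places $N_a^{k_0}(S)$ between $N_a^{k_0}(G-r_0)$ and $N_a^{k_0}(G+r_0)$. Their order depends only on whether $a=b$. Lemma~\ref{lem:shift}, applied to $F=|N_a^{k_0}-N_a|$, gives $\E F(G\pm r_0)\le2D_a(k_0)+4T^{-3}$. Therefore
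\begin{align*}
|\E N_a(S)-\E N_a(G)|\le{}&\E|N_a^{k_0}(S)-N_a(S)|+2D_a(k_0)+CT^{-2}\\
&+\max_\pm|\E N_a(G\pm r_0)-\E N_a(G)|.
\end{align*}
By Lemma~\ref{lem:force}, the terms on the first line sum over $a$ to at most $CKL\log^4T$.

\textbf{The later scales.} We telescope the last term over $j<J$. The ramps $r_j$ and $r_{j+1}$ agree at all counts $k_{j+1}\le n<T$. Hence
\[
N^{k_{j+1}}(G\pm r_j)=N^{k_{j+1}}(G\pm r_{j+1}).
\]
It follows that $e_{a,j}\triangleq|\E N_a(G\pm r_j)-\E N_a(G\pm r_{j+1})|$ is unchanged when $N_a$ is replaced by $N_a-N_a^{k_{j+1}}$. Apply Lemma~\ref{lem:shift} to both shifts, once with $F=N_a-N_a^{k_{j+1}}$ and once with $F=N_a$. This gives
\[
e_{a,j}\le\frac{C\log^{3/2}T}{\sqrt{k_j}}\min\{D_a(k_{j+1}),\,\E N_a(G)\}+8T^{-3}.
\]
By Assumption~\ref{as:regret}, $\Delta_a$ times this minimum is at most $\sqrt{LD_a(k_{j+1})}$. Cauchy--Schwarz and Lemma~\ref{lem:force} give
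\[
\sum_a\sqrt{LD_a(k_{j+1})}\le\Big(KL\sum_aD_a(k_{j+1})\Big)^{1/2}\le CKL\sqrt{k_j\log T}.
\]
Thus $\sum_a\Delta_ae_{a,j}\le CKL\log^2T$ for each $j$ and each sign. Summing over the $O(\log T)$ scales proves \eqref{eq:goal}.
\end{proof}

\subsection{Proof of Proposition~\ref{prop:sharp}: Lower Bounds}\label{app:sharp}

\begin{proof}
Let $w_n=\sqrt{6\log T/n}$. The policy $\pi^m$ uses
\[
I_a(n)=S_a(n)/n+4w_n\quad(1\le n<m),\qquad I_a(m)=S_a(m)/m,
\]
and $I_a(n)=+\infty$ for all other $n$. Let $\mathcal E$ be the event that $|S_a(n)/n-\mu_a|\le w_n$ for both arms and all $1\le n\le m$. When the proxies are at most $1$, $\PP(\mathcal E^c)\le T^{-2}$.

\textbf{Regret.} Let $\Delta>0$ be the gap. Suppose that $\mathcal E$ holds and both $S_a(m)/m$ are strictly within $\Delta/2$ of their means. Then every index of the better arm exceeds $\mu^*-\Delta/2$. The index of the worse arm is below that level at count $\min\{m,\lfloor600\log T/\Delta^2\rfloor+1\}$, so the arm stops there at the latest. The exceptional probability is at most $T^{-2}+4e^{-m\Delta^2/8}$. This gives Assumption~\ref{as:regret} with $L=O(\log T+T/m)$.

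\textbf{Small gaps.} Let $(\mu_1,\mu_2)=(\Delta,0)$ with $\Delta\le2/\sqrt m$, so that $\Delta\le w_m$. On $\mathcal E$, all indices at counts below $m$ exceed both indices at count $m$. Each arm is pulled $m$ times, and the arm with the larger sum takes the remaining rounds. Hence
\begin{equation}\label{eq:etc}
\theta_T^*=\Delta-\frac\Delta T\Big(m+(T-2m)\,\PP\big(S_2(m)>S_1(m)\big)\Big)+O(T^{-2}).
\end{equation}
The same formula holds for Gaussian noise.

For (a), take noise uniform on $\{\pm1/2\}$. The probability in \eqref{eq:etc} is $\PP(Y>m\Delta)$, where $Y+m$ is Binomial$(2m,1/2)$. At $\Delta=\lceil\sqrt m\rceil/m$ it jumps by $\PP(Y=\lceil\sqrt m\rceil)\ge c/\sqrt m$. Its Gaussian counterpart is continuous in $\Delta$. At this $\Delta$ or a slightly smaller one, the two probabilities therefore differ by at least $c/(3\sqrt m)$, and \eqref{eq:etc} gives (a).

Part (b) follows from \eqref{eq:etc} and the central limit theorem, since $\sqrt T\Delta(T-2m)/T\to1$.
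\end{proof}

\subsection{Proof of Corollary~\ref{cor:ci}: Nonparametric Intervals}\label{app:ci}

\begin{proof}
Coverage is immediate from Theorem~\ref{thm:index}. For the length, we bound the partial derivatives of $f_T$ on the convex set $\Lambda$, using a score identity as in \citet{bsi}.

Let $\mathsf s$ be the score of the first $T$ stacked rewards of arm $b$ with respect to $\mu_b$ or $\sigma_b^2$. We have $Tf_T=\sum_a\mu_a\E N_a$ and $\sum_a\E[N_a\mathsf s]=0$, so
\[
T|\partial f_T|\le T+\sum_a\Delta_a|\E[N_a\mathsf s]|.
\]
Gaussian and chi-squared tail bounds give $\E[|\mathsf s|;|\mathsf s|>C\sqrt{T\log T}]\le C/T$. Thus $|\E[N_a\mathsf s]|\le C\sqrt{T\log T}\,\E N_a+C$. Assumption~\ref{as:regret} gives $\Delta_a\E N_a\le\sqrt{LT}$, and so $|\partial f_T|\le CK\sqrt{L\log T}$.
\end{proof}

\subsection{Proof of Theorem~\ref{thm:ts}: Thompson Sampling}\label{app:ts}

Constants may now depend on $K,m_0,\kappa,\epsilon,v,\tau$. The denominator of $\psi$ lies in $[1-K\epsilon,1]$. Hence $\psi$ is Lipschitz on the simplex, and
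\begin{equation}\label{eq:clip}
\max\{\epsilon,(1-K\epsilon)p_a\}\le\psi_a(p)\le\epsilon+p_a.
\end{equation}
Since $\tau^2<2$, we can fix $\rho\in(1/2,1)$ and $\gamma>0$ with $\rho\tau^2(1+\gamma)<1$.

\begin{lemma}[Pull Counts]\label{lem:counts}
Uniformly over $\cP(v,\tau)$:
\begin{itemize}
\item[(a)] If $\Delta_a>0$, then $\E\sum_{t\le T}p_{a,t}\le CT(T\Delta_a^2)^{-\rho}$.
\item[(b)] If $\eta\in(0,1]$, $t_1\ge(1+\kappa)/\eta$ and $\Delta_j\le D/\sqrt{t_1}$, then $\PP(N_j(t_1)\le\eta t_1)\le C_D\sqrt\eta$.
\end{itemize}
\end{lemma}

\begin{proof}
At count $n$, write $\tilde\mu_a=\mu_a+(z_a(n)+Z_a)/\sqrt{n+\kappa}$, where
\[
z_a(n)=\frac{S_a(n)-n\mu_a+\kappa(m_0-\mu_a)}{\sqrt{n+\kappa}}.
\]
Let $\beta_i=\kappa(1+\gamma)^i$ for $i\ge0$. Block $i$ consists of the counts with $\beta_i\le n+\kappa<\beta_{i+1}$, and has at most $C\beta_i$ elements. Let $Y_{a,i}$ be the maximum of $|z_a(n)|$ over this block. Doob's maximal inequality gives
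\[
\PP(Y_{a,i}>y+C)\le2\exp\{-y^2/(2\tau^2(1+\gamma))\},\qquad y\ge0.
\]
The odds $\omega(y)=\Phi(y)/(1-\Phi(y))$ are at most $C(1+y)e^{y^2/2}$ for $y\ge0$, and at most $e^{-y^2/2}$ for $y\le0$. By the choice of $\rho$, for each fixed $c'\ge0$ and all $y\ge0$,
\begin{equation}\label{eq:odds}
\E[\omega(Y_{a,i}+c')^\rho;\,Y_{a,i}\ge y]\le C_{c'}e^{-cy^2}.
\end{equation}
Each arm is pulled at most once at each count. By \eqref{eq:clip}, therefore,
\begin{equation}\label{eq:occ}
\E\Big[\sum_tp_{a,t}\mathbf 1\{N_a(t-1)=n\}\,\Big|\,\text{stacks}\Big]\le\frac1{1-K\epsilon}.
\end{equation}

Fix a level $x$. Given the history before round $t$, let $\lo_t$ be the probability that all draws are at most $x$. Let $\hi_{a,t}$ be the probability that $\tilde\mu_a$ is the largest draw and exceeds $x$. Then $\lo_t+\sum_a\hi_{a,t}=1$ and $p_{a,t}\le\lo_t+\hi_{a,t}$.

\textbf{High draws.} Suppose $x-\mu_a\ge d>0$, and let $n_0\ge1$ be an integer with $d^2n_0\ge1$. For counts below $n_0$, use $\hi_{a,t}\le p_{a,t}$ and \eqref{eq:occ}. For a count $n\ge n_0$, use
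\[
\hi_{a,t}\le e^{-d^2n/8}+\mathbf 1\{|z_a(n)|>d\sqrt n/2\}
\]
and a union bound over blocks. We obtain
\begin{equation}\label{eq:hi}
\E\sum_{t\le t_1}\hi_{a,t}\le Cn_0+Ct_1e^{-cd^2n_0}.
\end{equation}

\textbf{Low draws.} For any arm $j$, independence of the draws gives $p_{j,t}\ge\PP_t(\max_{a\ne j}\tilde\mu_a\le x)\,\PP_t(\tilde\mu_j>x)$, where $\PP_t$ conditions on the history. As in \citet{ag}, this yields $\lo_t\le\omega_np_{j,t}$ when $N_j(t-1)=n$, where
\[
\omega_n=\omega\big((x-\mu_j)\sqrt{n+\kappa}-z_j(n)\big).
\]
Apply \eqref{eq:occ}, the inequality $\min\{t_1,y\}\le t_1^{1-\rho}y^\rho$, and subadditivity of $y\mapsto y^\rho$. For $n_1\le\infty$,
\begin{equation}\label{eq:lo}
\E\sum_{t\le t_1}\lo_t\mathbf 1\{N_j(t-1)\le n_1\}\le Ct_1^{1-\rho}\sum_{i:\,\beta_i\le n_1+\kappa}\beta_i^\rho\ \E\max_{n\le n_1\text{ in block }i}\omega_n^\rho.
\end{equation}

\textbf{Part (a).} We may assume $T\Delta_a^2\ge e$. Take $j$ optimal, $x=\mu^*-\Delta_a/2$, $t_1=T$ and $n_1=\infty$. Split on whether $Y_{j,i}\ge\Delta_a\sqrt{\beta_i}/4$. By \eqref{eq:odds}, the expectation in block $i$ is at most $Ce^{-c\Delta_a^2\beta_i}$. So \eqref{eq:lo} is at most $CT^{1-\rho}\Delta_a^{-2\rho}$. Now use \eqref{eq:hi} with $d=\Delta_a/2$ and $n_0=\lceil C\Delta_a^{-2}\log(T\Delta_a^2)\rceil$. The result is at most $C\Delta_a^{-2}\log(T\Delta_a^2)\le CT(T\Delta_a^2)^{-\rho}$.

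\textbf{Part (b).} Take $d=(\eta t_1)^{-1/2}$, $x=\mu^*+d$, $n_0=\lceil\sqrt\eta\,t_1\rceil$ and $n_1=\eta t_1$. Then \eqref{eq:hi} is at most $C\sqrt\eta\,t_1$ for every arm. For $n\le n_1$ we have $(x-\mu_j)\sqrt{n+\kappa}\le\sqrt2(1+D)$. By \eqref{eq:odds}, the bound \eqref{eq:lo} is then at most $C_D\eta^\rho t_1$. On $\{N_j(t_1)\le\eta t_1\}$,
\[
t_1=\sum_{t\le t_1}\Big(\lo_t\mathbf 1\{N_j(t-1)\le n_1\}+\sum_a\hi_{a,t}\Big).
\]
Markov's inequality completes the proof.
\end{proof}

We now study \eqref{eq:sde}. Let $k=|\B|$ and $c_0=1-(K-k)\epsilon$, so that $\sum_{a\in\B}\Pi_a=c_0$. Note that $\Pi(ru,\sqrt r\,x)=\Pi(u,x)$. In the time $s=\log r$, the process $w=(u,x)=(U/r,X/\sqrt r)$ satisfies
\begin{equation}\label{eq:log}
du_a=(\Pi_a(w)-u_a)\,ds,\qquad dx_a=\big(-\tfrac12x_a-e^{s/2}\delta_a\Pi_a(w)\big)ds+\bar\sigma_a\sqrt{\Pi_a(w)}\,dB_a.
\end{equation}
Its state space is $\mathcal W=\{u>0:\sum_au_a=c_0\}\times\mathbb R^k$. There $\Pi$ is positive, bounded and locally Lipschitz. Moreover $u_a(s+h)\ge e^{-h}u_a(s)$, so solutions never leave $\mathcal W$. From any starting point, \eqref{eq:log} thus has a unique solution, which is weakly continuous in that point. Let $Q_h$ be the transition kernel of \eqref{eq:log} with all $\delta_a=0$.

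\begin{lemma}[Overlap]\label{lem:doeblin}
Let $k\ge2$. There is $h_0>0$ such that, for every compact $\mathcal K\subset\mathcal W$,
\[
\sup_{w,w'\in\mathcal K}\|Q_{h_0}(w,\cdot)-Q_{h_0}(w',\cdot)\|_\TV<1.
\]
\end{lemma}

\begin{proof}
Let $u^*=(c_0/k)\mathbf 1$ and $w^*=(u^*,0)$.

\textbf{Smoothing near $w^*$.} Near $w^*$, each $q_a$ with $a\in\B$ is close to $1/k>\epsilon$. So $\Pi_a$ is an increasing affine function of $q_a$ there, and is smooth. We have $\partial q_a/\partial x_b<0$ for $a\ne b$, and $\sum_aq_a=1$. By symmetry, $\partial_x\Pi(w^*)$ is a positive multiple of $kI-\mathbf 1\mathbf 1^\top$. This matrix maps onto the tangent space of $\{\sum_au_a=c_0\}$.

Modify the equation outside a small ball around $w^*$ by smooth cutoffs. In the drift of $u$, replace $\Pi$ by its linearization at $w^*$. In the noise, replace it by $\Pi(w^*)$. If the ball is small enough, the noise fields span the $x$-directions everywhere, and the $x$-derivative of the drift of $u$ has rank $k-1$ everywhere. The noise fields and their first brackets with the drift then span the tangent space of $\{\sum_au_a=c_0\}\times\mathbb R^k$ at every point.

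A diffusion that has smooth coefficients with bounded derivatives, and satisfies this parabolic H\"ormander condition, has a jointly continuous transition density \citep{ik}. By Scheff\'e's lemma, the modified kernel is continuous in total variation. Choose $h_1>0$ so small that, from points near $w^*$, the process leaves the unmodified region by time $h_1$ with probability at most $1/8$. Then some open neighborhood $\mathcal O$ of $w^*$ satisfies
\begin{equation}\label{eq:local}
\|Q_{h_1}(w,\cdot)-Q_{h_1}(w',\cdot)\|_\TV\le1/2\qquad(w,w'\in\mathcal O).
\end{equation}

\textbf{Reaching $\mathcal O$.} For fixed $u$, consider $m\mapsto\E\max_{a\in\B}(m_a+Z_a/\sqrt{u_a})$, the usual potential for choice probabilities \citep{hs}. Its gradient is $q$, evaluated at $x_a=u_am_a$. Its Hessian has negative off-diagonal entries and zero row sums. On $\{\sum_am_a=0\}$ the function is therefore strictly convex, and it is coercive because it dominates $\max_am_a$. Its minimizer $m(u)$ is smooth in $u$ by the implicit function theorem, and $q$ is uniform there. With $\Gamma_a(u)=u_am_a(u)$, we get $\Pi(u,\Gamma(u))=u^*$ and $\Gamma(u^*)=0$.

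Given $w=(u_0,x_0)\in\mathcal W$, define a path $w^\circ=(u^\circ,x^\circ)$ from $w$ by
\[
x^\circ(s)=\Gamma(u^\circ(s))+(1-s)_+(x_0-\Gamma(u_0)),\qquad\dot u^\circ=\Pi(w^\circ)-u^\circ.
\]
For $s\ge1$ we have $\dot u^\circ=u^*-u^\circ$, so $|u^\circ(s)-u^*|\le2e^{1-s}$. Hence $w^\circ(h_2)\in\mathcal O$ at a time $h_2$ that does not depend on $w$.

The diffusion follows this path with positive probability. Indeed, inside a compact tube around $w^\circ$ the noise in $x$ is uniformly nondegenerate. By Girsanov's theorem, an equivalent law gives $x$ the drift $\dot x^\circ-M(x-x^\circ)$ until it exits the tube. As $M\to\infty$, the supremum of $|x-x^\circ|$ up to the earlier of exit and $h_2$ tends to zero in probability. Gronwall's inequality gives the same for $|u-u^\circ|$. So for large $M$ the process stays in the tube and ends in $\mathcal O$ with positive probability.

Thus $Q_{h_2}(w,\mathcal O)>0$ for all $w$. This function of $w$ is lower semicontinuous, so it is at least some $\beta>0$ on $\mathcal K$. With \eqref{eq:local}, the distance in the lemma is at most $1-\beta/2$ for $h_0=h_1+h_2$.
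\end{proof}

\begin{lemma}[Uniqueness]\label{lem:unique}
All admissible solutions of \eqref{eq:sde} have the same law.
\end{lemma}

\begin{proof}
If $k=1$, then $\Pi$ is constant and the claim is clear. Let $k\ge2$. Let $\nu_s$ and $\nu_s'$, $s\le0$, be the laws of $w(s)$ under two admissible solutions. Both evolve by the same Markov kernels, so $d(s)=\|\nu_s-\nu_s'\|_\TV$ is nonincreasing.

Suppose $d(s_0)=d>0$. By tightness, some compact $\mathcal K\subset\mathcal W$ has mass at least $1-d/2$ under every $\nu_s$ and $\nu_s'$. For $s\le s_0$, the positive and negative parts of $\nu_s-\nu_s'$ then each put mass at least $d/2$ on $\mathcal K$. Write the supremum in Lemma~\ref{lem:doeblin} as $1-\beta$.

The extra drift in \eqref{eq:log}, divided by the noise coefficient, is $O(e^{s/2})$. By Girsanov's theorem and Pinsker's inequality, the kernel over $[s,s+h_0]$ is within $O(e^{s/2})$ of $Q_{h_0}$ in total variation, uniformly in the starting point. For all sufficiently negative $s$, any two starting points in $\mathcal K$ thus give laws within $1-\beta/2$ of each other. Hence
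\[
d(s+h_0)\le d(s)-d\beta/4.
\]
Applying this on infinitely many disjoint intervals contradicts $0\le d(s)\le1$. So the marginals agree. Uniqueness for \eqref{eq:log} from any finite time then shows that the laws agree.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:ts}]
Take any sequence of horizons $T\to\infty$ and environments in $\cP(v,\tau)$. It suffices to find a subsequence along which $\sqrt T(\theta_T^*-\theta_T^\G)\to0$. Pass to a subsequence with $\sqrt T\Delta_a\to\delta_a\in[0,\infty]$ and $\sigma_a\to\bar\sigma_a\ge\sqrt v$. The set $\B$ is nonempty. The next three steps apply both to the real environments and to their Gaussian versions, with the same $\delta$ and $\bar\sigma$.

\textbf{Arms outside $\B$.} For $a\notin\B$, \eqref{eq:clip} and Lemma~\ref{lem:counts}(a) give
\begin{equation}\label{eq:bad}
0\le\frac{\Delta_a}{\sqrt T}(\E N_a-\epsilon T)\le C(\sqrt T\Delta_a)^{1-2\rho}\to0.
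\end{equation}
They also give $\E\sum_tp_{a,t}=o(T)$. Let $q_t$ be the vector of winning probabilities when only the arms in $\B$ compete. Then $\|p_t-q_t\|_1=2\sum_{a\notin\B}p_{a,t}$. Since $\psi$ is Lipschitz,
\begin{equation}\label{eq:drop}
\frac1T\,\E\sum_{t\le T}\|\pi_t-\psi(q_t)\|_1\to0.
\end{equation}
Here $q_t=q\big(U^T+\kappa/T,\ X^T+\kappa(m_0-\mu^*)/\sqrt T\big)$, evaluated at $r=(t-1)/T$.

\textbf{Tightness.} For $a\in\B$, the process $U_a^T(r)-T^{-1}\sum_{t\le rT}\pi_{a,t}$ is a martingale with variance at most $1/T$. The processes $X_a^T+\sqrt T\Delta_aU_a^T$ are orthogonal martingales with predictable quadratic variations $\sigma_a^2T^{-1}\sum_{t\le rT}\pi_{a,t}$. Their increments have conditional fourth moments $O(T^{-2})$. So $(U^T,X^T)$ is tight, has bounded fourth moments, and has only continuous limit points.

\textbf{Identifying the limit.} Let $(U,X)$ be a limit point. Lemma~\ref{lem:counts}(b) and the martingale bounds give, for all $r,\eta\in(0,1]$,
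\[
\PP(U_a(r)<\eta r)\le C\sqrt\eta,\qquad\E X_a(r)^2\le Cr,
\]
where $C$ may depend on $(\delta_a)_{a\in\B}$. This is the tightness required for admissibility. Since $U$ is nondecreasing, on each interval $[r_0,1]$ with $r_0>0$ the path stays in a compact subset of the domain of $\Pi$, with probability close to one. By \eqref{eq:drop} and continuity of $\Pi$, the sums $T^{-1}\sum_{r_0T<t\le rT}\pi_{a,t}$ converge jointly with the paths to $\int_{r_0}^r\Pi_a(U,X)$. The fourth-moment bounds carry the martingale properties and the quadratic variations to the limit. So $(U,X)$ solves \eqref{eq:sde} on $(0,1]$ and is admissible.

\textbf{Conclusion.} By Lemma~\ref{lem:unique}, the real and Gaussian trajectories have the same weak limit. In particular, $(\E_PN_a-\E_{P^\G}N_a)/T\to0$ for $a\in\B$. By \eqref{eq:value},
\[
\sqrt T\,(\theta_T^\G-\theta_T^*)=\sum_a\sqrt T\Delta_a\,\frac{\E_PN_a-\E_{P^\G}N_a}T.
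\]
The terms with $a\in\B$ vanish because $\sqrt T\Delta_a$ is bounded. The others vanish by \eqref{eq:bad}.
\end{proof}

\subsection{Proof of Proposition~\ref{prop:two}: The Factor Two}\label{app:two}

\begin{proof}
Let $(\mu_1,\mu_2)=(1,0)$. Give both arms the noise law $(1-\eta)\N(0,1)+\eta\N(0,\tau^2)$, with $\eta>0$ so small that its variance is below $2$. Then $P\in\cP(1,\tau)$. Lemma~\ref{lem:counts}(a) applies to $P^\G$ and shows that its regret is $o(\sqrt T)$.

Choose an integer $n$ and $\gamma>0$ with $(1+2\gamma)^2(n+\kappa)/(n\tau^2)<1/2$. With $z_a$ as in Lemma~\ref{lem:counts}, let
\[
\mathcal E=\{z_1(n)\le-(1+2\gamma)\sqrt{2\log T}\}.
\]
With probability $\eta^n$, the first $n$ rewards of arm $1$ all come from the wide component. Hence $\PP(\mathcal E)\ge T^{-1/2+c}$ for some $c>0$ and all large $T$.

Realize the posterior draws using independent normals $Z_{a,t}$. With probability tending to one, $\max_{t\le T}Z_{1,t}\le(1+\gamma)\sqrt{2\log T}$. On this event and $\mathcal E$, every draw of arm $1$ at count $n$ is at most $1-\gamma\sqrt{2\log T/(n+\kappa)}$, which tends to $-\infty$.

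As long as arm $1$ has at most $n$ pulls, arm $2$ has at least $(t-1-n)_+$ pulls before round $t$. Its draws are then bounded below by
\[
-\sup_{n'\ge0}\frac{|z_2(n')|}{\sqrt{n'+\kappa}}-\sup_{t\ge1}\frac{|Z_{2,t}|}{\sqrt{(t-1-n)_++\kappa}}.
\]
This variable is finite almost surely, does not depend on $T$, and is independent of $\mathcal E$. So, given $\mathcal E$, we have $N_1\le n$ with probability tending to one. The regret in $P$ is therefore at least $(1-o(1))T^{1/2+c}$, which proves the claim.
\end{proof}

\end{document}
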